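# EFFICIENT DIFFERENCE-BASED VARIANCE ESTIMATION IN NONPARAMETRIC REGRESSION WITH KNOWN HETEROSCEDASTICITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou, Cheng, Wang, and Tong (2015) optimized a difference sequence for estimating the residual variance when the error covariance is known up to scale. We find the exact local asymptotic minimax mean squared error among all estimators, and attain it by corrected difference-based estimators. The mean is Lipschitz, the design is nearly equidistant, and the whitened errors are independent with uniformly integrable fourth powers. The covariance is either diagonal, with all but $o(n)$ of the normalized variances at least $n^{-3/2}(\log n)^{17}$, or bounded with a short-range whitening filter. The exponent $3/2$ is sharp. When the whitened errors may have different laws, our estimator uses their skewness and kurtosis, assumed nondegenerate. When they have a common law, our estimator needs no knowledge of it, and the matching lower bound holds outside one boundary case. For skewed errors and rapidly varying weights, the optimal risk is strictly below the efficiency bound of homoscedastic regression.

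**Key words and phrases:** Difference sequence, Fisher information, heteroscedasticity, local asymptotic minimax risk, nonparametric regression, residual variance.

## 1. Introduction

Suppose that we observe
$$Y_i=f(x_i)+\varepsilon_i,\qquad i=1,\ldots,n,\tag{1.1}$$
at fixed points $x_i$, with $f$ unknown. The errors are centered and have covariance $\sigma^2\Sigma$, where $\Sigma$ is known. The aim is to estimate $\sigma^2$.

For independent and identically distributed (i.i.d.) errors, the difference-based approach goes back to Rice (1984) and Hall, Kay, and Titterington (1990). Hall and Marron (1990) and Tong and Wang (2005) reached a mean squared error (MSE) of $\{\gamma-1+o(1)\}\sigma^4/n$, where $\gamma$ is the kurtosis. Tong, Ma, and Wang (2013) identified this as the efficiency bound. Later work has refined the choice of sequence (Dai, Tong, and Tong (2022)) and studied minimax rates under random designs (Shen et al. (2020), Aronow and Lopatto (2026)).

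Zhou et al. (2015) treated $\Sigma=\mathrm{diag}(c_1,\ldots,c_n)$ with $\sum c_i=n$. Their Theorem 1 expands the MSE of an estimator built from one difference sequence, and the sequence is then optimized. For every sequence, the leading term is at least $\sigma^4B_n/n$, where
$$B_n=\frac1n\sum_{i=1}^n(\gamma_i-1)c_i^2\tag{1.2}$$
and $\gamma_i$ is the kurtosis of $\varepsilon_i$. This leaves open how well an arbitrary estimator can do.

We answer that question under their conditions on the design and the mean. We require independent whitened errors with uniformly integrable fourth powers. We also require either that few $c_i$ be extremely small or, for correlated errors, that $\Sigma$ be bounded and the whitening filter have short range. If the whitened errors share a law with skewness $\kappa$ and standardized Fisher information $J$, the optimal MSE is asymptotically $\sigma^4V/n$, with
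$$V=\gamma-1-\kappa^2\frac{\lambda J}{\lambda J+1-\lambda}.\tag{1.3}$$
Here $\lambda\in[0,1]$ measures how much the weights vary over stretches of fewer than $\sqrt n$ observations. One estimator attains $V$ for every such law, with or without a density. The lower bound is proved except when $\lambda=0$ and $J=\infty$. We also find the optimal constant when the laws may differ, given their skewness and kurtosis and a nondegeneracy condition.

Several ingredients are known from other models. Crowder (1987) and Wang and Leblanc (2008) combined linear and quadratic estimating functions. Kim and Ma (2012, 2019) obtained efficiency bounds for parametric heteroscedastic regression, and showed that these depend on what is assumed about the standardized errors. The closest works to (1.3) are Müller, Schick, and Wefelmeyer (2004) and Schick and Zhu (2017). They study efficient estimation of the error distribution or its functionals, with i.i.d. covariates and a smooth error density. When the $c_i$ are i.i.d., division by $c_i^{1/2}$ turns (1.1) into a varying coefficient model without intercept, and that theory suggests both a score correction and the form of (1.3).

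Our contribution is to obtain exact MSE constants for deterministic weights with no smoothness or stationarity, down to nearly the smallest possible size, and with no smoothness of the error law. The main device is a single difference sequence, applied in an order that varies with position. It removes the mean while leaving identically distributed noise, so the noise-induced bias of the score correction cancels exactly.

Section 2 gives the estimators and the theorems. Section 3 evaluates the constants for periodic weights and autoregressive errors. Limitations are discussed in Section 4, and the proofs are collected in Section 5.

## 2. Main Results

Let $W$ be a known matrix with $W\Sigma W^T=I$, and put
$$Z=W\boldsymbol Y=\theta+\xi,\qquad \theta=W\boldsymbol f,\qquad \xi=W\boldsymbol\varepsilon,$$
where $\boldsymbol f=(f(x_1),\ldots,f(x_n))^T$. Let $\mathcal F(M)$ be the set of functions on $[0,1]$ whose supremum norm and Lipschitz constant are at most $M$. The set $\Theta(M)=\{W\boldsymbol f:f\in\mathcal F(M)\}$ is compact, convex and symmetric. Write $v=n^{-1/2}(1,\ldots,1)^T$.

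**Assumption 1:** $0\le x_1<\cdots<x_n\le1$ and $\max_i|n(x_i-x_{i-1})-1|\to0$.

**Assumption 2:** $f\in\mathcal F(M)$ for some unknown $M$.

**Assumption 3:** The $\xi_i$ are independent with mean zero and variance $\sigma^2>0$. The variables $\xi_i^4$ are uniformly integrable over $i$ and $n$.

**Assumption 4:** One of the following holds.

(a) $W=\mathrm{diag}(c_i^{-1/2})$ with $c_i>0$ and $\sum c_i=n$, and the proportion $q_n$ of indices with $c_i<n^{-3/2}(\log n)^{17}$ tends to zero.

(b) The operator norm $\|\Sigma\|$ and $\max_i\sum_j|W_{ij}|(1+|i-j|)$ are bounded. In this case we set $q_n=0$.

Call the law in Assumption 3 the reference law. Let $\mathcal P_1$ contain all laws $P$ under which the $\xi_i$ are independent and centered with a common variance $\sigma_P^2$. Let $\mathcal P_2\subset\mathcal P_1$ contain those under which they are also identically distributed. Let $\mathcal P_j(\delta)$ be the set of $P\in\mathcal P_j$ whose marginals are each within $L^4$-Wasserstein distance $\delta$ of the corresponding reference marginal. The local risk of a sequence of estimators is
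$$\mathcal R_j(\hat\sigma^2)=\lim_{M\to\infty}\lim_{\delta\to0}\limsup_{n\to\infty}\ \sup_{f\in\mathcal F(M),\,P\in\mathcal P_j(\delta)}nE(\hat\sigma^2-\sigma_P^2)^2 .$$
In particular, $\mathcal R_j$ bounds $\limsup n\,\mathrm{MSE}$ under the reference law for every Lipschitz $f$.

### 2.1. The difference sequence

The construction uses a nonrandom vector $p$, specified in Sections 2.2 and 2.3, and is defined for large $n$. Let $k=\lceil\log n\rceil$ and
$$A_i=\max(|p_i|,n^{-1/2}),\qquad u_i=\sum_jW_{ij},\qquad U_i=1+\sum_j|W_{ij}|(1+|i-j|).$$

*Step 1.* Discard the indices with $A_i^{3/2}U_i>k^{-8}$. Divide the others into classes according to $\lfloor\log_2A_i\rfloor$ and $\lfloor\log_2U_i\rfloor$. Cut each class, in increasing order of $i$, into groups of $k^4$ indices, and discard the remainder. Let $\ell_i$ be the range of the design points in the group containing $i$.

*Step 2.* Rank each group so that $u_{(1)}\le\cdots\le u_{(k^4)}$, and label its observations $Z_{(1)},\ldots,Z_{(k^4)}$ accordingly. Let $G$ be the set of indices $i$ with $U_i\ell_i\le A_i^{1/2}/k$ whose rank $j$ satisfies $k^3<j\le k^4-2k^3$. Put $N=|G|$.

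*Step 3.* Let $d_l=k^{-2}(1-k^{-2})^{l-1}$. For $i\in G$ of rank $j$, define
$$R_i=Z_{(j)}-\frac1{k^2}\sum_{l=1}^{k^2}Z_{(j+l)}-\sum_{l=1}^{k^3}\epsilon_ld_l\{Z_{(j+k^2+l)}-Z_{(j-l)}\}.\tag{2.1}$$
The signs depend on $i$. Take $\epsilon_l=1$ if $\Delta_{l-1}\ge0$ and $\epsilon_l=-1$ otherwise, where
$$\Delta_0=u_{(j)}-\frac1{k^2}\sum_{l=1}^{k^2}u_{(j+l)},\qquad \Delta_l=\Delta_{l-1}-\epsilon_ld_l\{u_{(j+k^2+l)}-u_{(j-l)}\}.$$

The coefficients in (2.1) sum to zero. Changing a sign only interchanges two of them, so all $R_i$ use the same sequence up to order. Its sum of squares is $\nu=1+k^{-2}+2\sum_{l\le k^3}d_l^2$. The uncorrected estimator is
$$S=\frac1{\nu N}\sum_{i\in G}R_i^2 .$$

### 2.2. Errors with different distributions

Under the reference law, let $\kappa_i=E\xi_i^3/\sigma^3$, $\gamma_i=E\xi_i^4/\sigma^4$ and $D_i=\gamma_i-1-\kappa_i^2$. The number $D_i$ is positive unless $\xi_i$ takes only two values. Define
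$$\mathcal I_n(t)=\min_{\theta\in\Theta(t)}\sum_{i=1}^n\Big\{\theta_i^2+\frac{(v_i-\kappa_i\theta_i)^2}{D_i}\Big\},\qquad \mathcal I=\lim_{t\to\infty}\liminf_{n\to\infty}\mathcal I_n(t).\tag{2.2}$$
The limit exists because $\mathcal I_n(t)$ is nonincreasing in $t$. By a diagonal argument, choose $t_n\to\infty$ with $1\le t_n\le\log n$ and $\liminf\mathcal I_n(t_n)\ge\mathcal I$. Let $p$ be the minimizer at $t=t_n$, and set
$$\beta_i=\frac{v_i-\kappa_ip_i}{D_i},\qquad \alpha_i=p_i-\kappa_i\beta_i,\qquad \hat\sigma_1^2=\frac{\nu^{-1}\sum_{i\in G}\beta_iR_i^2+S^{1/2}\alpha^TZ}{\sum_{i\in G}\beta_i}.$$

**Theorem 1.** *Suppose that Assumptions 1–4 hold and $\inf_{i,n}D_i>0$. The estimator $\hat\sigma_1^2$, which uses the reference values $\kappa_i$ and $\gamma_i$, satisfies*
$$\mathcal R_1(\hat\sigma_1^2)=\sigma^4/\mathcal I,$$
*and every estimator satisfies $\mathcal R_1(\hat\sigma^2)\ge\sigma^4/\mathcal I$.*

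We compare this with Zhou et al. (2015). Their sequence of order $m$ obeys $\sum\omega_jd_j'^2=1$ with $\omega_j\le n/(n-m)$. Hence $\sum d_j'^2\ge(n-m)/n$, and the first term of their (2.4) is at least $\sigma^4B_n/n$. On the other hand, the $i$th summand in (2.2) equals
$$\frac1{n(\gamma_i-1)}+\frac{\gamma_i-1}{D_i}\Big(\theta_i-\frac{\kappa_iv_i}{\gamma_i-1}\Big)^2.\tag{2.3}$$
Under Assumption 4(a), this identity and the Cauchy–Schwarz inequality give
$$\frac1{\mathcal I_n(t)}\le\Big(\frac1n\sum_{i=1}^n\frac1{\gamma_i-1}\Big)^{-1}\le B_n .$$
The second inequality is strict unless $(\gamma_i-1)c_i$ is constant. The first reflects a further gain from skewness.

### 2.3. Errors with a common distribution

Now let the reference $\xi_i$ be i.i.d. with a fixed unknown law $F$, of skewness $\kappa$ and kurtosis $\gamma$. Put $D=\gamma-1-\kappa^2$ and
$$J=\sigma^2\sup_\psi\frac{\{E\psi'(\xi_1)\}^2}{E\psi^2(\xi_1)}.$$
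The supremum is over compactly supported $C^1$ functions with positive denominator. By Huber (1964), $J<\infty$ exactly when $F$ has an absolutely continuous density whose location score $\psi_F=-F''/F'$ is in $L^2(F)$. In that case $J=\sigma^2E\psi_F^2(\xi_1)$.

Define
$$\lambda_n(t)=\min_{\theta\in\Theta(t)}\|v-\theta\|^2,\qquad \lambda=\lim_{t\to\infty}\liminf_{n\to\infty}\lambda_n(t).\tag{2.4}$$
For diagonal $\Sigma$, $\lambda_n(t)$ is the least mean squared relative error with which a function in $\mathcal F(t\sqrt n)$ approximates the numbers $c_i^{1/2}$. In (1.3), read the fraction as $0$ if $\lambda=0$, and as $1$ if $\lambda>0$ and $J=\infty$.

If $\lambda=0$, take $p=0$ and $\hat\sigma_2^2=S$. If $\lambda>0$, choose $t_n\to\infty$ with $1\le t_n\le\log n$ and $\liminf\lambda_n(t_n)\ge\lambda$. Let $p$ be the minimizer in (2.4) at $t=t_n$, and put
$$w=\frac{v-p}{v^T(v-p)},\qquad a_i=w_i-\frac1N\sum_{j\in G}w_j\ \ (i\in G),\qquad a_i=0\ \ (i\notin G).$$
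Enumerate as $\psi_1,\psi_2,\ldots$ the functions $\cos(sx)/(1+s^2)$ and $\sin(sx)/(1+s^2)$ with $s$ rational. Set
$$\eta=k^{-1}+t_n^{-1}+q_n,\qquad r=\lceil\log(1/\eta)\rceil,\qquad \Psi=(\psi_1,\ldots,\psi_r)^T .$$
Let $\hat m$, $\hat\Gamma$ and $\hat\mu$ be the averages over $G$ of $\Psi'(R_i)$, $\Psi(R_i)\Psi(R_i)^T$ and $R_i^3$, with $\hat\mu$ truncated to $[-r,r]$. Define
$$T=\sum_{i\in G}a_i\Psi(R_i)+\hat m\Big(w^TZ-\sum_{i\in G}a_iR_i\Big),\qquad \hat\phi=\hat\mu\big(S\hat m\hat m^T+\|a\|^2\hat\Gamma+r^{-1}I\big)^{-1}\hat m,$$
and
$$\hat\sigma_2^2=S-n^{-1/2}\hat\phi^TT .$$
The use of a growing set of moment functions in place of an unknown score follows Newey (1988).

**Theorem 2.** *Suppose that Assumptions 1, 2 and 4 hold. The estimator $\hat\sigma_2^2$ depends on neither $F$ nor $M$. For every centered law $F$ with positive variance and finite fourth moment,*
$$\mathcal R_2(\hat\sigma_2^2)\le\sigma^4V,$$
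*with $V$ given by (1.3). Unless both $\lambda=0$ and $J=\infty$, every estimator satisfies $\mathcal R_2(\hat\sigma^2)\ge\sigma^4V$.*

Thus the homoscedastic bound $(\gamma-1)\sigma^4$ is strictly improved whenever $\kappa\ne0$ and $\lambda>0$. For comparison, when $D>0$, (2.3) shows that Theorem 1 has
$$\mathcal I=\frac{1-\lambda}{\gamma-1}+\frac\lambda D .$$

### 2.4. Small variances

For normal errors, both theorems give the value $2\sigma^4$. The next result shows that Assumption 4(a) is necessary for this, apart from its logarithmic factor.

**Theorem 3.** *Suppose that Assumption 1 holds, $W=\mathrm{diag}(c_i^{-1/2})$, and the reference errors are normal. Suppose also that, for some $K<\infty$ and $q\in(0,1)$, at least $qn$ of the $c_i$ are at most $Kn^{-3/2}$ for infinitely many $n$. Then every estimator satisfies $\mathcal R_1(\hat\sigma^2)\ge\mathcal R_2(\hat\sigma^2)\ge2\sigma^4/(1-q)$.*

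## 3. Applications

### 3.1. Uncorrelated errors with periodic weights

**Proposition 1.** *Suppose that Assumption 1 holds and $W=\mathrm{diag}(c_i^{-1/2})$, with the $c_i$ bounded away from zero and infinity.*

*(i) If the weights have period $o(\sqrt n)$, $n^{-1}\sum c_i^{-1/2}\to m_1$ and $n^{-1}\sum c_i^{-1}\to m_2$, then $\lambda=1-m_1^2/m_2$.*

*(ii) If the weights change value $o(\sqrt n)$ times, then $\lambda=0$.*

For example, let two instruments of different precision be used in alternating runs of equal length. Then $\lambda>0$ if the runs are much shorter than $\sqrt n$, and $\lambda=0$ if they are much longer. Table 1 evaluates the constants when $c_i$ alternates between $0.2$ and $1.8$, so that $\lambda=0.2$.

Table 1. Asymptotic values of $n\,\mathrm{MSE}/\sigma^4$. The column $B_n$ is a lower bound for the estimator of Zhou et al. (2015).

| Centered error law | $\kappa^2$ | $J$ | $B_n$ | $\gamma-1$ | $1/\mathcal I$ | $V$ |
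|---|---|---|---|---|---|---|
| Normal | 0 | 1 | 3.28 | 2 | 2 | 2 |
| Gamma, shape 3 | 4/3 | 3 | 6.56 | 4 | 3.64 | 3.43 |
| Exponential | 4 | $\infty$ | 13.12 | 8 | 6.67 | 4 |

### 3.2. Autoregressive errors

Let $\varepsilon_i=\rho\varepsilon_{i-1}+c_i^{1/2}\xi_i$ with $\varepsilon_0=0$, where $|\rho|<1$ is known and the $c_i$ are as in Proposition 1(i). Then $W$ is bidiagonal with bounded entries, and $\|\Sigma\|\le\max_ic_i/(1-|\rho|)^2$. Hence Assumption 4(b) holds. For $g\in\mathcal F(t)$ and $i\ge2$,
$$(W\boldsymbol g)_i=(1-\rho)c_i^{-1/2}g(x_i)+O(t/n).$$
The proof of Proposition 1(i), with the first period omitted in the lower bound, again gives $\lambda=1-m_1^2/m_2$. So $V$ does not depend on $\rho$.

## 4. Discussion

The gain over (1.2) has three sources: weighting the squared differences, a linear correction that uses skewness, and a score correction that uses a common error law. The lower bounds show that no further first-order gain is available in the settings they cover.

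The results are asymptotic. The tuning in Section 2.1 was chosen for the proofs, and we make no claim about moderate samples. Theorem 1 needs the skewness and kurtosis of each error. For correlated errors we assume independence after whitening, which is more than knowledge of $\Sigma$. We have not settled the lower bound when $\lambda=0$ and $J=\infty$, or whether the logarithmic factor in Assumption 4(a) can be removed.

## 5. Proofs

We take $n$ large, so that $|i-j|/(2n)\le|x_i-x_j|\le2|i-j|/n$. Constants $C$ may depend on $M$ and on the reference model, but not on $n$, $f\in\mathcal F(M)$ or $P\in\mathcal P_j(1)$. We write $\|\cdot\|_2$ and $\|\cdot\|_4$ for $L^2$ and $L^4$ norms, and $O_2$, $o_2$ for orders in $L^2$. Obtaining both the weights and a hardest one-dimensional submodel from one convex problem is in the spirit of Donoho (1994).

By (2.3) and (2.4), the first lemma covers every vector $p$ used in Section 2.

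**Lemma 1.** *Let $1\le t\le\log n$, $1\le\omega_i\le C$ and $|z_i|\le Cn^{-1/2}$. Let $p$ minimize $\sum\omega_i(\theta_i-z_i)^2$ over $\Theta(t)$. Then $\sum A_i^2\le C$ and $\max A_i\le n^{-1/9}$. Under Assumption 4(a), there is a constant $C_1\ge1$ such that $|p_i|u_i\le C\log n$ whenever $|p_i|>C_1n^{-1/2}$.*

**Proof.** Comparison with $\theta=0$ gives $\|p\|\le C$, and so $\sum A_i^2\le C$. Write $p=W\boldsymbol g$ with $g\in\mathcal F(t)$, and $g_i=g(x_i)$. Since $|g_i|\le t$, the Lipschitz property gives
$$\#\{j:|g_j|\ge|g_i|/2\}\ge n|g_i|/(4t).\tag{5.1}$$

In case (b), $\sum g_j^2\le\|\Sigma\|\|p\|^2\le C$. By (5.1), $\max|g_i|\le C(t/n)^{1/3}$. The same order holds for $\max|p_i|$, as the absolute row sums of $W$ are bounded.

In case (a), $\sum|g_j|=\sum c_j^{1/2}|p_j|\le C\sqrt n$, so (5.1) gives $|g_i|\le Ct^{1/2}n^{-1/4}$. Fix $i$, and let $\tilde g(x)$ be $g(x)$ truncated to $[-t|x-x_i|,\,t|x-x_i|]$. Then $\tilde g\in\mathcal F(t)$ and $\tilde g_i=0$.

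If $j\ne i$ and $\tilde g_j\ne g_j$, the two have the same sign, $|g_j-\tilde g_j|\le|g_i|$, and $|g_j+\tilde g_j|\ge2t|x_j-x_i|$. With $y=u_j(g_j+\tilde g_j)$,
$$(u_j\tilde g_j-z_j)^2-(u_jg_j-z_j)^2=\frac{g_j-\tilde g_j}{g_j+\tilde g_j}\,y(2z_j-y)\le\frac{|g_i|z_j^2}{2t|x_j-x_i|}\le\frac{C|g_i|}{t|j-i|}.$$
Summing over $j$ and using the optimality of $g$, we get
$$p_i^2-2p_iz_i\le C|g_i|t^{-1}\log n .$$
Choose $C_1\ge1$ with $C_1n^{-1/2}\ge4\max_j|z_j|$. If $|p_i|>C_1n^{-1/2}$, then $p_i^2\le C|g_i|t^{-1}\log n$. The bound on $|g_i|$ yields $p_i^2\le Cn^{-1/4}\log n$. Substituting $|g_i|=|p_i|/u_i$ instead yields $|p_i|u_i\le C\log n$. $\square$

Write (2.1) as $R_i=Z_i-\sum_jh_{ij}Z_j$, and let $H=(h_{ij})$ have zero rows outside $G$. For $i\in G$, put
$$e_i=-\sum_jh_{ij}\xi_j,\qquad b_i=\theta_i-\sum_jh_{ij}\theta_j,\qquad \zeta_i=\xi_i+e_i,$$
so that $R_i=\zeta_i+b_i$. Sums involving these quantities run over $G$.

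**Lemma 2.** *(i) $\sum_{i\notin G}A_i^2\le C(q_n+k^{-1})$. In particular, $N/n\to1$.*

*(ii) $|b_i|\le CA_i^{1/2}/k$. Hence $\sum A_ib_i^2\le Ck^{-2}$ and $\sum b_i^2\le Ck^{-2}\sqrt n$.*

*(iii) $h_{ii}=0$, $\|H\|\le3$, $\sum_jh_{ij}^2\le3k^{-2}$ and $\|e_i\|_4\le C/k$.*

*(iv) If $V_i$ is a function of $(\xi_i,e_i)$, then $\mathrm{var}(\sum V_i)\le Ck^3\sum\mathrm{var}(V_i)$. Under $\mathcal P_2$, the pairs $(\xi_i,e_i)$, $i\in G$, have the same law.*

**Proof.** (i) By Lemma 1, the first rule in Step 1 discards nothing in case (b). In case (a), an index with $|p_i|>C_1n^{-1/2}$ has $A_i^{3/2}U_i\le Cn^{-1/18}\log n$. Any other index with $c_i\ge n^{-3/2}(\log n)^{17}$ has $A_i^{3/2}U_i\le C(\log n)^{-17/2}$. Both bounds are eventually below $k^{-8}$. So the discarded indices contribute at most $C_1^2q_n$ to $\sum A_i^2$.

The surviving indices have $n^{-1/2}\le A_i\le1$ and $1\le U_i\le n^{3/4}$, so there are at most $Ck^2$ classes. The remainders contribute at most $Ck^6n^{-2/9}$. Within a group the $A_i$ differ by a factor of at most two, so the $3k^3$ excluded ranks contribute at most a fraction $12/k$ of the group's total.

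The groups of one class span disjoint intervals, whence $\sum\ell_i\le Ck^6$. An index with $U_i\ell_i>A_i^{1/2}/k$ has
$$A_i^2\le kA_i^{3/2}U_i\ell_i\le k^{-7}\ell_i .$$
Such indices contribute at most $C/k$. Finally, $A_i^2\ge1/n$ gives $N/n\to1$.

(ii) The gaps $\Lambda_l=u_{(j+k^2+l)}-u_{(j-l)}$ are nonnegative and nondecreasing in $l$, and $|\Delta_0|\le\Lambda_1$. If $|\Delta_{l-1}|\le(1-k^{-2})^{l-1}\Lambda_l$, the choice of sign gives
$$|\Delta_l|=\big||\Delta_{l-1}|-d_l\Lambda_l\big|\le\max\{(1-k^{-2})^l,d_l\}\Lambda_l=(1-k^{-2})^l\Lambda_l .$$
By induction,
$$\Big|u_i-\sum_jh_{ij}u_j\Big|=|\Delta_{k^3}|\le4e^{-k}U_i\le4U_i/n .$$
Since $\ell_i\ge2/n$, every $j$ in the group of $i$ satisfies
$$|\theta_j-u_jf(x_i)|\le MU_j(2/n+\ell_i)\le4MU_i\ell_i .$$
Also $\sum_j|h_{ij}|\le1+2\sum d_l\le3$ and $|f|\le M$. Hence $|b_i|\le CU_i\ell_i\le CA_i^{1/2}/k$. The other two bounds follow from $\sum A_i^2\le C$.

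(iii) Within a group, the nonzero $|h_{ij}|$ depend only on the difference of ranks. So the absolute column sums of $H$, like its absolute row sums, are at most 3, and $\|H\|\le3$. The remaining bounds follow from $|h_{ij}|\le k^{-2}$ and from the inequality $\|y^T\xi\|_4\le C\|y\|$ for nonrandom $y$.

(iv) Each $R_i$ involves at most $3k^3$ consecutive ranks of one group. Thus $V_i$ is independent of all but at most $6k^3$ of the other $V_j$, which gives the variance bound. The rows of $H$ indexed by $G$ are permutations of one another and $h_{ii}=0$, which gives the last claim. $\square$

**Lemma 3.** *If $|\beta_i|\le CA_i$, then $\nu^{-1}\sum_G\beta_iR_i^2=\sum_G\beta_i\xi_i^2+O_2(1/k)$. In particular,*
$$\sqrt n(S-\sigma_P^2)=\sum_{i=1}^nv_i(\xi_i^2-\sigma_P^2)+o_2(1).\tag{5.2}$$

**Proof.** By Lemma 2, $\sum|\beta_i|b_i^2\le Ck^{-2}$ and $\|\sum\beta_ib_i\zeta_i\|_2\le C(\sum\beta_i^2b_i^2)^{1/2}\le C/k$.

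Let $B$ be diagonal with entries $\beta_i1(i\in G)$. The variable $\sum_G\beta_i(\zeta_i^2-\nu\xi_i^2)$ has mean zero. It is the quadratic form in $\xi$ with matrix
$$(1-\nu)B-BH-H^TB+H^TBH .$$
By Lemma 2(iii), this matrix has Frobenius norm at most $C/k$. The $\xi_i$ are independent with bounded fourth moments, so the variance is at most $Ck^{-2}$.

For (5.2), take $\beta_i=\sqrt n/N$ on $G$ and zero elsewhere. Then $\|\beta-v\|^2=n/N-1\to0$. $\square$

The lower bounds use the van Trees inequality (Gill and Levit (1995)) with prior density $L^{-1}\cos^2\{\pi\tau/(2L)\}$ on $[-L,L]$. Suppose that the likelihood is absolutely continuous in $\tau$, with centered score and information at most $I^*$, and that the target $s(\tau)$ has derivative at least $s^*>0$. Then every estimator satisfies
$$\sup_{|\tau|\le L}E_\tau\{\hat s-s(\tau)\}^2\ge\frac{(s^*)^2}{I^*+\pi^2/L^2}.\tag{5.3}$$

We also use a coupling bound. If $|dF_1/dF-1|\le\epsilon<1$, then $F_1=(1-\epsilon)F+\epsilon F_2$ for a law $F_2\le2F$. Hence the $L^4$-Wasserstein distance between $F_1$ and $F$ is at most
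$$\Big(24\epsilon\int x^4\,dF\Big)^{1/4}.\tag{5.4}$$

**Proof of Theorem 1.** By (2.2) and (2.3), $\mathcal I_n(t)$ is bounded away from zero and infinity.

*Upper bound.* We have $|\alpha_i|+|\beta_i|\le CA_i$. The objective in (2.2) has gradient $2\alpha$ at $p$, so $\alpha^T(\theta-p)\ge0$ on $\Theta(t_n)$. By symmetry and scaling, $\alpha^Tp\le0$ and $|\alpha^T\theta|\le C/t_n$ on $\Theta(M)$. Moreover,
$$\mathcal I_n(t_n)=\sum(p_i^2+D_i\beta_i^2)=\alpha^Tp+\beta^Tv\le\beta^Tv .$$
By (5.2), $E(S^{1/2}-\sigma_P)^4\le E(S-\sigma_P^2)^2\to0$. Since $\|\alpha^TZ\|_4\le C$, it follows that $S^{1/2}\alpha^TZ=\sigma_P\alpha^T\xi+o_2(1)$. Lemmas 2(i) and 3 now give
$$\{\beta^Tv+o(1)\}\sqrt n(\hat\sigma_1^2-\sigma_P^2)=\sum_{i=1}^n\{\beta_i(\xi_i^2-\sigma_P^2)+\sigma_P\alpha_i\xi_i\}+o_2(1).$$
The sum is centered. Under the reference law its variance is
$$\sigma^4\sum\{D_i\beta_i^2+(\alpha_i+\kappa_i\beta_i)^2\}=\sigma^4\mathcal I_n(t_n).$$
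Over $\mathcal P_1(\delta)$, $\sigma_P$ and the first four moments change by at most $C\delta$, and so does this variance. Hence $\mathcal R_1(\hat\sigma_1^2)\le\sigma^4/\mathcal I$.

*Lower bound.* By scaling, take $\sigma=1$. Fix $t\ge1$ and $L$, and let $p$ be the minimizer in (2.2) at $t$. Under the reference law, let $X_i=(\xi_i,\xi_i^2-1)^T$ and $\Omega_i=E(X_iX_i^T)$. Since $\det\Omega_i=D_i$, the eigenvalues of $\Omega_i$ are bounded away from zero and infinity.

Let $X_i^K$ be $X_i1(|\xi_i|\le K)$ minus its mean. By uniform integrability, $X_i^K\to X_i$ in $L^2$ as $K\to\infty$, uniformly in $i$ and $n$. For large $K$, put
$$\chi_i=\{E(X_i^KX_i^T)\}^{-1}X_i^K .$$
These functions of $\xi_i$ are centered and, for fixed $K$, uniformly bounded. They satisfy $E(\chi_iX_i^T)=I$, and $E(\chi_i\chi_i^T)\to\Omega_i^{-1}$ uniformly as $K\to\infty$.

For $|\tau|\le L$, let the $Z_i$ be independent, with density $1+y_i(\tau)^T\chi_i$ relative to the reference law of $\xi_i$, where
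$$y_i(\tau)=(\tau p_i,\ \tau v_i+\tau^2p_i^2)^T .$$
By Lemma 1, these densities tend to one uniformly. The mean of $Z$ is $\tau p\in\Theta(Lt)$, and each $Z_i$ has variance exactly $1+\tau/\sqrt n$. By (5.4) and $\max|p_i|\to0$, the law of $Z-\tau p$ eventually lies in $\mathcal P_1(\delta)$ for every $\delta>0$.

Since $\sum p_i^4\to0$, the information is at most
$$\sum(p_i,v_i)\Omega_i^{-1}(p_i,v_i)^T+\epsilon_K+o(1)=\mathcal I_n(t)+\epsilon_K+o(1),$$
where $\epsilon_K\to0$ as $K\to\infty$. Apply (5.3) with $s^*=n^{-1/2}$, take the upper limit in $n$, and let $K,L,t\to\infty$. $\square$

For Theorem 2 we need an expansion of $T$.

**Lemma 4.** *Let $\lambda>0$, $P\in\mathcal P_2(1)$ and $m=E\Psi'(\xi_1)$. Then $\limsup\|a\|^2\le(1-\lambda)/\lambda$. Moreover, every coordinate of $T-T^0$ is $O_2(\eta^{1/2})$, uniformly, where*
$$T^0=\sum a_i\Psi(\xi_i)+m\,v^T\xi .$$

**Proof.** As $p$ is the projection of $v$ on $\Theta(t_n)$, we have $|(v-p)^T\theta|\le(v-p)^Tp\le1$ on that set. In particular, $v^T(v-p)\ge\lambda_n(t_n)$. Therefore
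$$w^Tv=1,\qquad \|w\|^2\le1/\lambda_n(t_n),\qquad |w_i|\le CA_i,\qquad |w^T\theta|\le C/t_n\ \text{ on }\Theta(M).$$
The vector $a$ is obtained from $w-v$ by restricting to $G$ and centering. Hence $\|a\|^2\le\|w-v\|^2=\|w\|^2-1$, which proves the first claim. The entries of $w-v$ sum to zero, so by Lemma 2(i) their average over $G$ is $O(\eta^{1/2}n^{-1/2})$. Thus
$$\sum a_i=0,\qquad |a_i|\le CA_i,\qquad \|w-v-a\|\le C\eta^{1/2}.$$

Fix a coordinate $\psi$ of $\Psi$, so that $|\psi|,|\psi'|,|\psi''|\le1$. In this proof, $m$ and $\hat m$ denote the corresponding coordinates. The number $m^*=E\psi'(\zeta_i)$ does not depend on $i\in G$, and $|m^*-m|\le C/k$.

We first expand in $b_i$. The second-order remainder is at most $\sum|a_i|b_i^2\le Ck^{-2}$. By Lemma 2(ii) and (iv), $\sum a_ib_i\psi'(\zeta_i)$ has variance at most $Ck\max A_i$. Hence
$$\sum a_i\psi(R_i)=\sum a_i\psi(\zeta_i)+m^*\sum a_ib_i+O_2(1/k).\tag{5.5}$$

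Next write
$$\psi(\zeta_i)=\psi(\xi_i)+me_i+\{\psi'(\xi_i)-m\}e_i+\varrho_i,\qquad |\varrho_i|\le e_i^2 .$$
In $\sum_{i,j}a_ih_{ij}\{\psi'(\xi_i)-m\}\xi_j$, the term $(i,j)$ is centered and is uncorrelated with every other term except possibly $(j,i)$. The second moment of this sum is therefore at most $C\sum a_i^2h_{ij}^2\le Ck^{-2}$.

By Lemma 2(iv), the $\varrho_i$ have a common mean. Since $\sum a_i=0$, the sum $\sum a_i\varrho_i$ has mean exactly zero. Its variance is at most $Ck^3\cdot k^{-4}$. Consequently,
$$\sum a_i\psi(\zeta_i)=\sum a_i\psi(\xi_i)+m\sum a_ie_i+O_2(k^{-1/2}).\tag{5.6}$$

Finally, $w^TZ-\sum a_iR_i=X-\sum a_ib_i$, where
$$X=v^T\xi-\sum a_ie_i+\{w^T\theta+(w-v-a)^T\xi\}.$$
Here $\|X\|_4\le C$, the term in braces is $O_2(\eta^{1/2})$, and $|\sum a_ib_i|\le Cn^{1/4}/k$. By Lemma 2,
$$\|\hat m-m^*\|_2\le N^{-1}\sum|b_i|+C(k^3/n)^{1/2}\le Cn^{-1/4}/k .$$
As $|\hat m-m^*|\le2$, we also have $\|\hat m-m^*\|_4\le Cn^{-1/8}$. It follows that
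$$\hat m\Big(w^TZ-\sum a_iR_i\Big)=m\Big(v^T\xi-\sum a_ie_i\Big)-m^*\sum a_ib_i+O_2(\eta^{1/2}).\tag{5.7}$$
Combining (5.5)–(5.7) proves the lemma. $\square$

**Proof of Theorem 2.** *Upper bound.* If $\lambda=0$, the claim follows from (5.2). Let $\lambda>0$, and write $\mu=E_P\xi_1^3$ and $\Gamma=E_P\Psi(\xi_1)\Psi(\xi_1)^T$.

Each entry of $S$, $\hat m$, $\hat\Gamma$ and $\hat\mu$ is within $C/k$ in $L^1$ of the corresponding entry of $\sigma_P^2$, $m$, $\Gamma$ and $\mu$. For $S$, this follows from (5.2). For the others, $\|R_i-\xi_i\|_4\le C/k$ lets us replace $R_i$ by $\xi_i$. The averages of bounded functions then have error $O(n^{-1/2})$. The average of $\xi_i^3$ has error $O(n^{-1/4})$, by truncation at $|\xi_i|\le n^{1/4}$. Truncating $\hat\mu$ does not increase its error once $r\ge|\mu|$.

Put
$$\phi=\mu\big(\sigma_P^2mm^T+\|a\|^2\Gamma+r^{-1}I\big)^{-1}m .$$
The inverses in $\phi$ and $\hat\phi$ have norm at most $r$, so $\|\phi\|,\|\hat\phi\|\le r^3$. The identity $B_1^{-1}-B_2^{-1}=B_1^{-1}(B_2-B_1)B_2^{-1}$ gives $E\|\hat\phi-\phi\|\le Cr^C/k$. By boundedness, $E\|\hat\phi-\phi\|^4$ obeys a bound of the same form. The coordinates of $T^0$ are centered, because $\sum a_i=0$, and are bounded in $L^4$. By Lemma 4,
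$$\hat\phi^TT-\phi^TT^0=\hat\phi^T(T-T^0)+(\hat\phi-\phi)^TT^0=O_2(r^C\eta^{1/4})=o_2(1).$$
With $\psi=\phi^T\Psi$, (5.2) now yields
$$\sqrt n(\hat\sigma_2^2-\sigma_P^2)=\sum_{i=1}^nv_i\{\xi_i^2-\sigma_P^2-(E_P\psi')\xi_i\}-\sum a_i\psi(\xi_i)+o_2(1).$$
The two sums are centered, and are uncorrelated since $a^Tv=0$. The second moment of their difference is at most $\mathrm{var}_P(\xi_1^2)+Q_{n,P}(\psi)$, where
$$Q_{n,P}(\psi)=-2\mu E_P\psi'+\sigma_P^2(E_P\psi')^2+\|a\|^2E_P\psi^2 .$$

The vector $\phi$ minimizes $Q_{n,P}(\phi^T\Psi)+\|\phi\|^2/r$. Hence $Q_{n,P}(\psi)\le Q_{n,P}(\psi_0)+o(1)$, uniformly in $P$, for any fixed finite linear combination $\psi_0$ of the $\psi_j$. Letting $n\to\infty$ and then $\delta\to0$, we get
$$\mathcal R_2(\hat\sigma_2^2)\le\sigma^4(\gamma-1)-2\sigma^3\kappa E_F\psi_0'+\sigma^2(E_F\psi_0')^2+\frac{1-\lambda}\lambda E_F\psi_0^2 .\tag{5.8}$$

This extends to every compactly supported $C^1$ function $\psi_0$. Indeed, extend it periodically from $[-\pi L,\pi L]$, with $L$ a large integer. The Fejér sums of the extension have rational frequencies and converge uniformly together with their derivatives. Then let $L\to\infty$ and use bounded convergence.

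Let $J_0=\sigma^2(E_F\psi_0')^2/E_F\psi_0^2$ be positive. Minimizing (5.8) over scalar multiples of $\psi_0$ gives
$$\sigma^4\Big\{\gamma-1-\kappa^2\frac{\lambda J_0}{\lambda J_0+1-\lambda}\Big\}.$$
Letting $J_0\to J$ proves the upper bound.

*Lower bound.* Take $\sigma=1$, and write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(F)$.

First suppose that $\lambda<1$ and $J<\infty$. Fix $t$ with $\lambda(t)=\liminf\lambda_n(t)<1$, and pass to a subsequence attaining this lower limit. The minimizer $p$ in (2.4) satisfies
$$1-\lambda_n(t)=2p^Tv-\|p\|^2\le(p^Tv)^2/\|p\|^2 .$$
So $p^Tv$ is bounded away from zero, and $s=p/(p^Tv)-v$ satisfies
$$s^Tv=0,\qquad \|s\|^2\le\frac{\lambda_n(t)}{1-\lambda_n(t)}.$$

Let $h$ be a bounded $C^1$ function with bounded derivative, $\langle h,1\rangle=0$ and $\langle h,x^2\rangle>0$. Put $\mu_h=\langle h,x\rangle$. For $|\tau|\le L$, let
$$Z_i=\tau\mu_hs_i+X_i,$$
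where the $X_i$ are i.i.d. with law $(1+\tau h/\sqrt n)\,dF$. The mean of $Z$ is $\tau\mu_hp/(p^Tv)$, which lies in $\Theta(M)$ for a fixed $M$. The centered errors are i.i.d., and by (5.4) their law eventually lies in $\mathcal P_2(\delta)$. Their variance is
$$1+\tau\langle h,x^2\rangle/\sqrt n-\tau^2\mu_h^2/n .$$
The score of $Z_i$ is
$$\mu_hs_i\psi_F(X_i)+\frac{h(X_i)-\tau\mu_hs_ih'(X_i)}{\sqrt n+\tau h(X_i)}.$$
Since $s^Tv=0$, the total information is $\mu_h^2J\|s\|^2+\langle h,h\rangle+o(1)$, uniformly in $\tau$. Apply (5.3) and let $L,t\to\infty$. With $B=\lambda J/(1-\lambda)$, this gives
$$\mathcal R_2(\hat\sigma^2)\ge\frac{\langle h,x^2\rangle^2}{\langle h,h\rangle+B\langle h,x\rangle^2}.$$
Let $h$ tend in $L^2(F)$ to $x^2-1-\kappa x+\kappa x/(1+B)$. Both $\langle h,x^2\rangle$ and the denominator tend to $D+\kappa^2/(1+B)=V$. This limit is positive because $F$ has a density, so the ratio tends to $V$.

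In the remaining cases covered by the theorem, $V=D$, and we may assume $D>0$. Take $f=0$ and errors with law $(1+\tau h/\sqrt n)\,dF$, where $h$ is bounded and orthogonal to $1$ and $x$. Then (5.3) gives the bound $\langle h,x^2\rangle^2/\langle h,h\rangle$. Such $h$ are dense in the orthogonal complement of $\{1,x\}$, since this complement has finite codimension. Letting $h\to x^2-1-\kappa x$ gives $D$. $\square$

**Proof of Theorem 3.** We use moment matching, as in Wang et al. (2008). Take $\sigma=1$ and consider only the $n$ in the hypothesis. For $|\tau|\le L$, put $s=1+\tau/\sqrt n$ and $b^2=(2L-\tau)/\sqrt n$, and let the $\xi_i$ be $N(0,s)$.

At the indices with $c_i\le Kn^{-3/2}$, let $\theta_i=\pm b$ with independent fair signs. Elsewhere let $\theta_i=0$. Then $|f(x_i)|\le(3KL)^{1/2}/n$, so linear interpolation gives $f\in\mathcal F(M)$ for a fixed $M$.

At an index of the first kind, the marginal log density of $Z_i$ is, up to a constant,
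$$-\tfrac12\log s-\frac{z^2+b^2}{2s}+\log\cosh(bz/s).$$
Its derivative in $\tau$ is
$$\frac1{\sqrt n}\Big\{\frac{z^2+b^2}{2s^2}-\Big(\frac{bz}{s^2}+\frac z{2bs}\Big)\tanh\frac{bz}s\Big\}.$$
Since $|\tanh y|\le|y|$ and $|\tanh y-y|\le|y|^3$, this is $O\{(1+z^4)/n\}$. Each such index thus carries information $O(n^{-2})$, while every other index carries $1/(2ns^2)$. The total is at most $(1-q)/2+o(1)$.

The maximal risk is at least the risk averaged over the signs. Apply (5.3) to the marginal model and let $L\to\infty$. $\square$

**Proof of Proposition 1.** (i) The constant $g=n^{-1/2}m_1/m_2$ gives $\lambda_n(t)\le1-m_1^2/m_2+o(1)$.

Conversely, let $L=o(\sqrt n)$ be the period. On each complete period, replace $g\in\mathcal F(t)$ by its first value there. This changes $W\boldsymbol g$ by $O(tL/\sqrt n)=o(1)$ in norm. On each period, the minimum of $\sum(n^{-1/2}-c_i^{-1/2}y)^2$ over $y$ is $(L/n)\{1-m_1^2/m_2+o(1)\}$. Summing over periods gives the reverse inequality.

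(ii) Let $c(x)$ be a step function with $c(x_i)=c_i$ and $o(\sqrt n)$ jumps. Let $g(x)$ be the smaller of $\{c(x)/n\}^{1/2}$ and the distance from $x$ to the nearest jump. Then $g\in\mathcal F(1)$, and $(W\boldsymbol g)_i=v_i$ except at $O(\sqrt n)$ indices per jump. Each exception contributes at most $1/n$ to $\|v-W\boldsymbol g\|^2$. Hence $\lambda_n(1)\to0$. $\square$
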